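# Tight Rates for Learning Against an Informed Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner repeatedly plays one of finitely many zero-sum games under partial monitoring, and only its opponent knows which one. Aumann and Maschler identified the best long-run loss in this problem. We study the minimax regret $R_n$ against that benchmark, which is $n$ times the classical error term. For two candidate games with arbitrary finite actions and signals, we determine all possible exponents. Either $R_n=O(\log^2 n)$, or $R_n$ lies between constant multiples of $n^\rho$ and $n^\rho(\log n)^{1-\rho}$ for a rational $\rho\in(0,2/3]$. Every such $\rho$ occurs, and every rational $\rho\le1/2$ occurs even when the opponent's actions are observed. For any number of candidate games, we show that the worst possible order is exactly $n^{2/3}(\log n)^{1/3}$, so the logarithm in the upper bound of Mertens (1998) cannot be removed.

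## 1 Introduction

We consider online learning in a game whose losses and feedback are both uncertain. There are finite sets of states $\mathcal K$, adversary actions $I$, learner actions $J$ and signals $\Sigma$. Each state $k$ specifies a loss $g^k:I\times J\to[-1,1]$ and a signal kernel $Q^k:I\times J\to\Delta(\Sigma)$. The state is drawn once from a prior $p$ and is shown only to the adversary.

In round $t$, the players simultaneously choose $i_t$ and $j_t$. The learner suffers $g^k(i_t,j_t)$ and sees only a signal $\sigma_t\sim Q^k(i_t,j_t)$. The adversary sees the whole past. Let $v_n(p)$ be the minimax expected average loss over $n$ rounds.

Aumann and Maschler (1995) proved that $v_n$ converges from above to an explicit concave function $C$. The cost of learning is therefore

$$R_n:=\max_{p\in\Delta(\mathcal K)}n\big(v_n(p)-C(p)\big).$$

This quantity also has a prior-free meaning. Suppose that in state $k$ the learner competes with a per-round benchmark $\beta_k$. By the minimax theorem, its minimax expected regret is $\max_p n(v_n(p)-\langle\beta,p\rangle)$. The benchmark is attainable exactly when $\langle\beta,\cdot\rangle\ge C$, and $R_n$ is the regret against the hardest attainable benchmark. When $C$ is affine, as in all our examples, $R_n$ is the minimax regret against the value of the true game. This is the kind of benchmark used for unknown Markov games (Tian et al., 2021) and robust decision making (Appel and Kosoy, 2025).

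Under *perfect monitoring*, where $\sigma_t=i_t$, we have $R_n=O(\sqrt n)$, and Zamir (1972) gave games of orders $\sqrt n$ and $\log n$. With general signals, Zamir (1973) found a game of order $n^{2/3}$, and Mertens (1998) proved that $R_n=O(n^{2/3}(\log n)^{1/3})$. To our knowledge, two questions have remained open.

1. Does $R_n$ have a growth exponent, and which exponents are possible?
2. Is the logarithm in Mertens's bound necessary?

The first question is the analogue of the classification of finite partial monitoring games, where external regret has order $0$, $\sqrt n$, $n^{2/3}$ or $n$ (Bartók et al., 2014). The additional difficulty here is that per-round regret can be negative. An adversary who profits from its information also reveals some of it, and the learner may later win back more than it lost.

We answer the first question for two states. We define a one-round coefficient $\varepsilon^\star$ and show that it bounds $R_n$ from below (Theorem 1) and from above (Theorem 2). It follows that the exponent exists and is rational. A family of examples then shows that the set of exponents is exactly $\mathbb Q\cap[0,2/3]$ (Theorem 3). The existence of an exponent for three or more states remains open.

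We answer the second question in full: the logarithm is necessary (Theorem 4).

### 1.1 Organization

Section 2 gives the definitions and results. Sections 3 and 4 explain the lower and upper bounds and prove the comparison lemmas behind them. Section 5 discusses related work, and Section 6 constructs the examples. Sections 7 and 8 contain the remaining proofs.

## 2 Preliminaries and Theorem Statements

### 2.1 The recursive structure

A one-round strategy of the adversary is a tuple $x=(x^k)_k\in\Delta(I)^{\mathcal K}$. Given $p$, $x$ and $j$, write $g(p,x,j)=\sum_kp_kg^k(x^k,j)$. Let $s^k=Q^k(x^k,j)$ be the law of the signal in state $k$, and let $\bar s=\sum_kp_ks^k$.

The posterior $p'$ is the random vector with $p'_k=p_ks^k(\sigma)/\bar s(\sigma)$, where $\sigma\sim\bar s$. Its mean is $p$. For a continuous concave function $\Phi$, define the Jensen gap

$$D_\Phi=D_\Phi(p,x,j):=\Phi(p)-\mathbb E\,\Phi(p')\ge0.$$

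We call $x$ *non-revealing* at $p$ if, for every $j$, the law $s^k$ is the same for all $k$ in the support of $p$. Let $u(p)$ be the maximum of $\min_jg(p,x,j)$ over non-revealing $x$, with $\max\emptyset=-\infty$. Let $C$ be the least concave majorant of $u$. At a vertex of the simplex, $u$ and $C$ both equal the value of the corresponding matrix game.

We use the following classical facts (Aumann and Maschler, 1995; Mertens, Sorin and Zamir, 2015, Chapters IV and V). The functions $v_n$ and $C$ are concave and 1-Lipschitz for $\|\cdot\|_1$. We have $v_n\ge C$, and $v_n\to C$ uniformly. Finally,

$$nv_n(p)=\max_x\min_j\big\{g(p,x,j)+(n-1)\,\mathbb E\,v_{n-1}(p')\big\}.\tag{1}$$

We call the signals *passive* if $Q^k(i,j)$ does not depend on $j$. Perfect monitoring is a special case. Constants in asymptotic notation may depend on the game.

### 2.2 The coefficient

Suppose $\mathcal K=\{0,1\}$, and identify a prior with the probability $q$ of state 1. Then $C$ is 2-Lipschitz on $[0,1]$. For $\varepsilon\in(0,1]$ and $z\in(0,1)$, define

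$$A(z):=\{\xi\in\mathbb R:\ C(q)\le C(z)+\varepsilon+\xi(q-z)\text{ for all }q\in[0,1]\}.$$

This interval is the $\varepsilon$-superdifferential of $C$ at $z$. Let $\kappa(z)$ be its length, and let $w(z):=\varepsilon/\kappa(z)$. We suppress the dependence on $\varepsilon$.

For $\ell>0$, let $H_\ell(d):=\min(d^2/\ell,|d|)$. This is nonincreasing in $\ell$, and $H_{c\ell}\ge H_\ell/c$ for $c\ge1$.

**Definition 1.** Fix $N>0$ and $\varepsilon\in(0,1]$. A belief $q$ is *$(\kappa,\ell)$-profitable* if some $x$ satisfies

$$g(q,x,j)\ \ge\ C(q)+\varepsilon+N\big(D_C+\kappa\,\mathbb E H_\ell(q'-q)\big)\qquad\text{for all }j.$$

The pair $(N,\varepsilon)$ is *sustainable* if there are $z\in(0,1)$ and $0<\ell\le w(z)/2$ such that every $q\in[z-\ell,z+\ell]$ is $(\kappa(z),\ell)$-profitable. Set

$$\varepsilon^\star(N):=\sup\{\varepsilon\in(0,1]:(N,\varepsilon)\text{ is sustainable}\},\qquad\sup\emptyset=0.$$

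Thus the adversary must earn $\varepsilon$ above the benchmark on a whole interval of beliefs, after paying two charges. The first is the future loss caused by the curvature of $C$. The second is the cost of keeping the posterior inside the interval.

### 2.3 Lower and upper bounds

**Theorem 1.** In every two-state game, $R_n\ge\frac12n\,\varepsilon^\star(N)$ for all integers $1\le n\le N$.

**Theorem 2.** For every two-state game there is a sequence $N_n=\Theta(n/\log n)$ such that, for all large $n$ and all $n\le t\le2n$,

$$R_t\le R_n+6+12\,n\,\varepsilon^\star(N_n).$$

### 2.4 The possible rates

**Theorem 3 (Classification).** In every two-state game, either $R_n=O(\log^2n)$, or there is a rational $\rho\in(0,2/3]$ such that

$$R_n=\Omega(n^\rho)\quad\text{and}\quad R_n=O\big(n^\rho(\log n)^{1-\rho}\big).\tag{2}$$

In particular, $\lim_n\log(1+R_n)/\log n$ exists. Over all two-state games, this limit takes exactly the values in $\mathbb Q\cap[0,2/3]$. Over those with perfect monitoring, it takes exactly the values in $\mathbb Q\cap[0,1/2]$.

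**Theorem 4 (Worst case).** With any finite number of states, $R_n=O(n^{2/3}(\log n)^{1/3})$. With passive signals, $R_n=O(\sqrt{n\log n})$. Each order is attained by a two-state game.

The first upper bound in Theorem 4 is due to Mertens (1998). We include a short proof for completeness.

**Remark 1.** Neither side of (2) can be improved in general. Proposition 2 attains the lower end for every rational $\rho\in(0,2/3)$. Proposition 1 attains the upper end for $\rho=1/2$ and $\rho=2/3$.

## 3 Technical Overview of the Lower Bound (Theorem 1)

The adversary exploits its information only while the posterior lies in the profitable interval. When the posterior leaves, the adversary splits it between the interval and a belief at which it settles for $C$. This keeps the learner from recovering its losses. The following lemma expresses the strategy as a comparison principle.

**Lemma 1.** Let $\psi$ be continuous and concave on $[0,1]$. Suppose that every $q$ satisfies at least one of the following:

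1. $\psi(q)\le C(q)$;
2. $q\in(0,1)$ and $\psi$ is affine near $q$;
3. some $x$ has $g(q,x,j)\ge\psi(q)+ND_\psi(q,x,j)$ for all $j$.

Then $v_n\ge\psi$ for all $1\le n\le N$.

*Proof.* We use induction on $n$. At points of type 1 we have $v_n\ge C\ge\psi$. At points of type 3, equation (1) and the inductive hypothesis give

$$nv_n(q)\ge\min_j\{g(q,x,j)+(n-1)(\psi(q)-D_\psi)\}\ge n\psi(q).$$

No hypothesis is needed when $n=1$. The points of type 2 form an open set. On each of its components $\psi$ is affine, and the endpoints are of type 1 or 3. Concavity of $v_n$ extends the inequality to the component. ∎

To choose $\psi$, we lift the graph of $C$ by $\varepsilon$ at the single point $z$ and take the concave hull. This creates a kink of size exactly $\kappa(z)$. Spreading the kink over $[z-\ell,z+\ell]$ gives a function whose Jensen gap is bounded by the two charges in Definition 1.

## 4 Technical Overview of the Upper Bounds (Theorems 2 and 4)

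For the upper bounds, we find a concave potential whose expected decrease pays for the learner's excess loss. Write $\operatorname{osc}f=\max f-\min f$ and $R_0=0$.

**Lemma 2.** Let $\Phi$ be continuous and concave on $\Delta(\mathcal K)$. Suppose that for every $p$ and $x$ there is a $j$ with

$$g(p,x,j)\le C(p)+\varepsilon+D_\Phi(p,x,j).$$

Then $R_{m+t}\le R_m+\operatorname{osc}(\Phi-mC)+t\varepsilon$ for all integers $m,t\ge0$.

*Proof.* Shift $\Phi$ so that $\min(\Phi-mC)=0$. It suffices to show that

$$(m+t)v_{m+t}\le\Phi+tC+R_m+t\varepsilon.$$

This holds for $t=0$. The inductive step follows from (1), because the hypothesis and concavity of $C$ give

$$g(p,x,j)+\mathbb E[\Phi(p')+tC(p')]\le\Phi(p)+(t+1)C(p)+\varepsilon.\qquad∎$$

To prove Theorem 2, we take $\varepsilon>\varepsilon^\star(N)$. At each scale, the profitable beliefs then contain no interval of that scale. They also form a semialgebraic set, so they lie in a bounded number of short intervals. We cover these intervals with the rounded kinks from the lower bound. Only $O(\log n)$ scales matter, and averaging the resulting functions gives the potential.

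Theorem 4 and the examples use three explicit potentials.

**Lemma 3.** The following functions are continuous and concave, and their gaps satisfy the stated bounds. In (b) and (c) there are two states and $q\in(0,1)$.

(a) Let $F_\eta(p)=\sum_k\log(p_k+\eta)$ with $\eta>0$. If $p_k\ge\eta$, then $D_{F_\eta}\ge\frac18\|s^k-\bar s\|_1^2$.

(b) Let $\Lambda(q)=\sqrt{q(1-q)}$. Then $D_\Lambda=\frac12\Lambda(q)h^2$, where $h^2=\sum_\sigma\big(\sqrt{s^1(\sigma)}-\sqrt{s^0(\sigma)}\big)^2$.

(c) For $\tau\in(0,1]$, let $P_\tau(q)=\frac{q(1-q)}{q+\tau(1-q)}\in[0,1]$ and $X=\frac q{\tau(1-q)}$. Then

$$D_{P_\tau}\ge(1-q)\frac{X^2}{(1+X)^3}\|s^1-s^0\|_1^2.$$

*Proof.* Concavity is clear in (a) and (b). The function in (c) is the perspective of the concave function $\theta\mapsto\theta/(\theta+\tau)$.

(a) The variable $Y=(p'_k+\eta)/(p_k+\eta)$ has mean one, and $\mathbb E|Y-1|\ge\frac12\|s^k-\bar s\|_1$. Pinsker's inequality gives $-\mathbb E\log Y\ge\frac12(\mathbb E|Y-1|)^2$. The other coordinates contribute nonnegative gaps.

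(b) We have $\mathbb E\Lambda(q')=\Lambda(q)\sum_\sigma\sqrt{s^0(\sigma)s^1(\sigma)}$.

(c) Put $\tilde s=(s^0+Xs^1)/(1+X)$. Substitution gives

$$P_\tau(q)=(1-q)\Big(1-\frac1{1+X}\Big),\qquad\mathbb EP_\tau(q')=(1-q)\Big(1-\frac{1+\chi^2(s^0\|\tilde s)}{1+X}\Big).$$

Now use $\chi^2(s^0\|\tilde s)\ge\|s^0-\tilde s\|_1^2$. ∎

## 5 Comparison to Other Work

**The error term in repeated games.** Mertens and Zamir (1976) and De Meyer (1996) identify the limit of $\sqrt n(v_n-C)$ for special games with perfect monitoring. Sandomirskiy (2018) studies when the growth is bounded and when it is $\sqrt n$, under perfect monitoring with $u\equiv0$. Our intermediate exponents come from games in which $u$ touches $C$ to high order.

Semialgebraic methods for repeated games go back to Bewley and Kohlberg (1976), who treat stochastic games with finitely many observed states. Here the state of the recursion is a continuous belief. We therefore apply these methods to $\varepsilon^\star$ rather than to the value.

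**Partial monitoring.** Lattimore (2022) characterizes regret exponents through an information ratio. He obtains every exponent in $[1/2,1]$ with infinitely many outcomes, and a finite game whose Rustichini regret has exponent $4/7$. Our use of the logarithmic barrier follows that paper and Lattimore and György (2021).

The inequality in Lemma 2 trades loss against information, as does the decision-estimation coefficient of Foster et al. (2021). Definition 1 differs in requiring profit on an interval of beliefs, at a price set by that interval and by $C$.

**Approachability.** Approachability is the classical way to construct strategies for the uninformed player (Kohlberg, 1975). Under partial monitoring, Kwon and Perchet (2017) obtain cumulative rates $n^{2/3}$ in general and $\sqrt n$ with passive signals. Theorem 4 shows that both rates fail for $R_n$ when the signal kernel depends on the unknown state.

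## 6 Examples

### 6.1 Games in which the logarithm is necessary

The adversary chooses $i\in\{0,1\}$. The learner has three actions, with the following losses.

| | $\mathsf A$ | $\mathsf B$ | $\mathsf E$ |
|---|---|---|---|
| state 0 | $i$ | $0$ | $1$ |
| state 1 | $0$ | $1$ | $1$ |

Actions $\mathsf A$ and $\mathsf B$ reveal nothing. Action $\mathsf E$ reveals a $\pm1$ coin whose mean is $i$ in state 0 and $0$ in state 1. In the *passive version*, $\mathsf E$ is removed and the coin is shown in every round.

**Proposition 1.** In both games $C\equiv0$. For every fixed $q\in(0,1)$, the first game has $nv_n(q)=\Omega(n^{2/3}(\log n)^{1/3})$, and the passive version has $nv_n(q)=\Omega(\sqrt{n\log n})$.

*Proof.* Both matrix games have value zero. At an interior belief, a non-revealing strategy must play $i=0$ in state 0, and then $\mathsf A$ has zero loss. All losses are nonnegative, so $u\equiv C\equiv0$.

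Let the adversary play $i=1$ with probability $\delta$, independently in each round. Fix a learner, and let $\mathbb P_k$ be the law of its history in state $k$. In terms of the action counts, its expected total losses in the two states are

$$L_0=\mathbb E_0[\delta N_{\mathsf A}+N_{\mathsf E}],\qquad L_1=\mathbb E_1[n-N_{\mathsf A}].$$

Suppose $L_0\le n\delta/4$. By Markov's inequality, the event $\mathcal E=\{N_{\mathsf A}\le n/2\}$ has $\mathbb P_0(\mathcal E)\ge1/2$. Write $\mathrm{KL}=\mathrm{KL}(\mathbb P_0\|\mathbb P_1)$. Data processing gives

$$\mathrm{KL}\ge\mathbb P_0(\mathcal E)\log\frac1{\mathbb P_1(\mathcal E)}-\log2,$$

and hence

$$L_1\ge\frac n2\,\mathbb P_1(\mathcal E)\ge\frac n8e^{-2\mathrm{KL}}.$$

Each observed coin contributes at most $\delta^2$ to $\mathrm{KL}$. In the first game, $\mathrm{KL}\le\delta^2\mathbb E_0N_{\mathsf E}\le n\delta^3/4$, and we take $\delta^3=(\log n)/(2n)$. In the passive version, $\mathrm{KL}\le n\delta^2$, and we take $\delta^2=(\log n)/(8n)$.

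Either way, $L_1\ge n^{3/4}/8$. Therefore

$$nv_n(q)\ge\min\{(1-q)n\delta/4,\ qn^{3/4}/8\},$$

and the first term is the smaller one for large $n$. ∎

The logarithm comes from the unequal costs of the two mistakes. Playing $\mathsf A$ in state 0 costs $\delta$ per round, while playing $\mathsf B$ in state 1 costs 1. The learner must make the second mistake polynomially unlikely.

### 6.2 Games with a prescribed exponent

Fix integers $1\le a<m$. The adversary chooses

$$r\in\{0,\dots,a-1\},\qquad r'\in\{0,\dots,m\},\qquad\zeta\in\{-1,1\}.$$

An *ordinary* action of the learner consists of a standard basis vector $y=(y_0,\dots,y_a)$ and bits $b_1,\dots,b_m$. With $b_0:=1$, its losses are

$$\begin{aligned}g^0&=-y_r\mathbf 1_{r\ge1}-\zeta y_a+b_{r'}\mathbf 1_{r'\ge1}-\tfrac12b_m,\\ g^1&=y_{r-1}\mathbf 1_{r\ge1}+\zeta y_{a-1}-b_{r'-1}\mathbf 1_{r'\ge1}.\end{aligned}$$

These lie in $[-4,4]$, and rescaling does not affect the rate. We consider two signal structures.

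- In the *costly game*, ordinary actions reveal $(r,r')$. An extra action $\mathsf E$ has loss 1 and reveals $(r,r',\zeta)$.
- In the *perfect-monitoring game*, there is no extra action and $(r,r',\zeta)$ is always revealed. Here we assume $m\ge2a+2$.

At a small belief $q$, the choice of $r$ forces the learner to stake about $q^a$ on $\zeta$. The choice of $r'$ limits the learner's gain from $b_m$ to about $q^m$.

**Proposition 2.** In both games $C\equiv0$ and $R_n=\Theta(n^\rho)$, where

$$\rho=\frac{2(m-a)}{3m-2a}\quad\text{(costly)},\qquad\rho=\frac{m-2a}{2(m-a)}\quad\text{(perfect monitoring)}.$$

*Proof.* Let $n$ be large. Set $\tau=n^{-1/(3m-2a)}$ in the costly game and $\tau=n^{-1/(2m-2a)}$ under perfect monitoring. In both cases $\lambda:=n\tau^m=n^\rho$. Write $\theta=q/(1-q)$ and $\bar\theta=\min(1,\theta)$.

**Step 1: a response for the learner.** Fix $q\in(0,1)$ and $x$. Let $\delta$ be the mean of $\zeta$ under $x^1$ minus its mean under $x^0$. We claim that some ordinary action satisfies

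$$g(q,x,j)\le(1-q)\Big[(2\bar\theta)^a|\delta|-\tfrac12(\bar\theta/2)^m\Big]+6D_\Lambda.\tag{3}$$

All ordinary actions have the same signal law, so it suffices to find a mixture satisfying (3). Choose the mean $\bar y$ of $y$ so that $\bar y_i=2\theta\bar y_{i-1}$ for $1\le i<a$ and $\bar y_a=\theta\bar y_{a-1}$. Choose $\mathbb Eb_i=(\bar\theta/2)^i$. Put $\mu=\min(q,1-q)=(1-q)\bar\theta$. The expected loss has the following terms.

- The terms in $\zeta$ contribute $(1-q)\bar y_a\delta$, and $\bar y_a\le(2\bar\theta)^a$.
- The term $-\frac12b_m$ contributes $-\frac12(1-q)(\bar\theta/2)^m$.
- The event $r=i\ge1$ contributes $q\bar y_{i-1}\big(x^1(r=i)-2x^0(r=i)\big)$. Here $q\bar y_{i-1}=\frac12(1-q)\bar y_i\le\mu$.
- The event $r'=i\ge1$ contributes at most $\frac\mu2\big(x^0(r'=i)-2x^1(r'=i)\big)_+$.

For $c,d\ge0$ we have $c-2d\le2(\sqrt c-\sqrt d)^2$. Since $r$ and $r'$ are observed, data processing bounds the last two groups of terms by $3\mu h^2$ in total. By Lemma 3(b), this is at most $6D_\Lambda$, which proves (3).

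**Step 2: the benchmark.** By (3), $u\le0$ on $(0,1)$.

In state 0, the learner gets loss zero from $y_0=1$ and $b_1=\dots=b_m=0$. The adversary guarantees zero with $r=0$, uniform $\zeta$, and $r'$ uniform on $\{0,m\}$.

In state 1, the learner gets loss at most zero from $y_a=1$. The adversary guarantees zero with $r=r'=0$ and uniform $\zeta$. Thus $u(0)=u(1)=0$ and $C\equiv0$.

**Step 3: the upper bound.** We apply Lemma 2, starting from horizon zero, with $\varepsilon=O(\tau^m)$ and

$$\Phi=6\Lambda+\lambda P_\tau+c_1F_{1/n}$$

for a large constant $c_1$. This will give $R_n=O(\lambda+\log n)=O(n^\rho)$. Step 2 verifies the hypothesis at $q\in\{0,1\}$. For the other beliefs, note that $\|s^1-s^0\|_1\ge|\delta|$ under any action that reveals $\zeta$.

Suppose $q>1/2$. If $1-q<1/n$ or $|\delta|\le2^{-m-a-1}$, the first term in (3) is at most $O(1/n)=O(\tau^m)$. Otherwise, any action revealing $\zeta$ has $D_{F_{1/n}}\ge\delta^2/32$ by Lemma 3(a). For large enough $c_1$, the gap $c_1D_{F_{1/n}}$ then exceeds the entire loss of that action.

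Suppose $q\le1/2$. Let $X=\theta/\tau$ and $\omega=X^2/(1+X)^3$, so that $\omega\ge\frac18\min(X^2,X^{-1})$.

In the costly game, $\lambda=\tau^{-2(m-a)}$. If $\lambda\omega\delta^2\ge2$, then action $\mathsf E$ has loss $1\le\lambda D_{P_\tau}$ by Lemma 3(c). Otherwise $|\delta|\le4\tau^{m-a}\max(X^{-1},X^{1/2})$, and the bracket in (3) is at most

$$\tau^m\big[2^{a+2}\max(X^{a-1},X^{a+1/2})-2^{-m-1}X^m\big]\le O(\tau^m).$$

The last bound is uniform in $X$ because $a\ge1$ and $a+\frac12<m$.

Under perfect monitoring, $\lambda=\tau^{2a-m}$, and

$$(2\theta)^a|\delta|\le\lambda\omega\delta^2+\frac{(2\theta)^{2a}}{4\lambda\omega}.$$

After multiplication by $1-q$, the first term is at most $\lambda D_{P_\tau}$. The rest of the bracket in (3) is at most

$$\tau^m\big[2\cdot4^a\max(X^{2a-2},X^{2a+1})-2^{-m-1}X^m\big]\le O(\tau^m),$$

because $2a+1<m$.

**Step 4: the lower bound.** Put $c_2=2^a4^m$ and $d=c_2\tau^{m-a}$, so that $d\le1/2$ for large $n$. At a belief $q\in[\tau,2\tau]$, the adversary draws its three coordinates independently, as follows.

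- The mean of $\zeta$ is $d$ in state 1 and $-d$ in state 0.
- In both states, $r=i$ has probability $\pi_i:=d(q/2)^{a-i}$ for $1\le i<a$.
- In both states, $r'=i$ has probability $\theta^{m-i}/2$ for $1\le i\le m$.

The remaining probability goes to $r=0$ and $r'=0$. Set $\pi_a=d$.

The expected loss from the terms in $y$ is $q\pi_1$ if $y_0=1$. It is $q\pi_{i+1}-(1-q)\pi_i\ge\pi_i$ if $y_i=1$ with $1\le i<a$, and it is $(1-q)d$ if $y_a=1$. The terms in $b$ telescope to $-(1-q)\theta^m/2$. Hence every ordinary action has expected loss at least

$$d(\tau/2)^a-\tfrac12(4\tau)^m\ge\tau^m.$$

Let $c=1/(32c_2^2)$. Define $\psi$ by $\psi(0)=\psi(1)=0$ and $-\psi''=c\tau^{m-2}\mathbf 1_{[\tau,2\tau]}$. Then $\psi\le\frac32c\tau^m$ everywhere, and $\psi(q)=\frac32c\tau^m(1-q)$ for $q\ge2\tau$.

The posterior moves only when $\zeta$ is revealed. In that case $\mathbb E(q'-q)^2\le8q^2d^2\le32\tau^2d^2$, so

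$$nD_\psi\le16c\,n\tau^md^2=\tfrac12n\tau^{3m-2a}.$$

In the costly game, this equals $1/2$ and is charged only to $\mathsf E$, whose loss is 1. Under perfect monitoring, it equals $\tau^m/2$.

In both games, condition 3 of Lemma 1 therefore holds on $[\tau,2\tau]$ with $N=n$. Every other belief satisfies condition 1 or 2. Thus $v_n\ge\psi$, and $nv_n(q)=\Omega(n^\rho)$ for every fixed $q\in(0,1)$. ∎

## 7 Proof of Theorem 1

Fix $\varepsilon\in(0,1]$. For $z\in[0,1]$, define

$$V_z(\xi):=\max_{q\in[0,1]}\{C(q)-\xi(q-z)\}-C(z).$$

This function is convex, nonnegative and 1-Lipschitz. It vanishes at the supergradients of $C$ at $z$, at least one of which lies in $[-2,2]$. For interior $z$ we have $A(z)=\{V_z\le\varepsilon\}$.

**Lemma 4.** Let $z\in(0,1)$.

(a) We have $A(z)\subseteq[-2-\frac\varepsilon{1-z},\,2+\frac\varepsilon z]$ and $w(z)\le z(1-z)$.

(b) If $|z'-z|\le w(z)/2$, then $\frac23\kappa(z)\le\kappa(z')\le5\kappa(z)$.

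*Proof.* (a) For the inclusion, take $q=0$ and $q=1$ in the definition of $A(z)$. If $\xi_0$ is a supergradient at $z$, then $A(z)$ contains $[\xi_0-\frac\varepsilon{1-z},\xi_0+\frac\varepsilon z]$. Hence $\kappa(z)\ge\varepsilon/(z(1-z))$.

(b) The function $V_z$ has a zero in $A(z)$ and equals $\varepsilon$ at both endpoints. By convexity, it grows at rate at least $w(z)$ as $\xi$ moves away from $A(z)$. The difference $V_{z'}-V_z$ is affine with slope $z'-z$. So $V_{z'}$ grows at rate at least $w(z)/2$ away from $A(z)$.

Since $V_{z'}\ge0$, the set $A(z')$ lies within distance $2\kappa(z)$ of $A(z)$. This proves the upper bound.

Moreover, $V_{z'}$ attains its minimum, which is zero, in $A(z)$. Its oscillation on $A(z)$ is at most $\varepsilon+\kappa(z)w(z)/2=3\varepsilon/2$. Shrinking $A(z)$ by the factor $2/3$ towards a minimizer therefore gives a subset of $A(z')$. ∎

Second derivatives of concave functions are understood as measures on $(0,1)$.

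**Lemma 5.** Let $z\in(0,1)$ and $0<\ell\le w(z)/2$. Let $\nu$ be the uniform measure of mass $\kappa(z)$ on $[z-\ell,z+\ell]$. There is a continuous concave function $\psi=\psi_{z,\ell}$ with these properties.

(a) $|\psi-C|\le\varepsilon$ and $\psi(z)\ge C(z)+\varepsilon/2$.

(b) $\nu\le-\psi''\le\nu-C''$.

(c) Every $q\notin[z-\ell,z+\ell]$ satisfies condition 1 or 2 of Lemma 1.

(d) The slopes of $\psi$ lie in the convex hull of $[-2,2]\cup A(z)$.

*Proof.* Write $A(z)=[\xi_-,\xi_+]$. Consider the two lines through $(z,C(z)+\varepsilon)$ with slopes $\xi_+$ and $\xi_-$. Both lie above $C$. By extremality of the slopes, the first touches $C$ at some $z_-\in[0,z)$ and the second touches it at some $z_+\in(z,1]$.

Let $T$ follow the first line on $[z_-,z]$, the second line on $[z,z_+]$, and $C$ elsewhere. Then $T$ is concave and $C\le T\le C+\varepsilon$. The measure $-T''$ has an atom of mass $\kappa(z)$ at $z$. The rest of this measure is at most $-C''$, because the two lines support $C$ at $z_\pm$. Set

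$$\psi(q)=T(q)-\frac{\kappa(z)}{4\ell}\big(\ell-|q-z|\big)_+^2.$$

This replaces the atom by $\nu$, which gives concavity and (b). The subtracted term is at most $\kappa(z)\ell/4\le\varepsilon/8$, which gives (a).

Outside $[z-\ell,z+\ell]$ we have $\psi=T$, which gives (c). By Lemma 4(a), this region includes neighborhoods of 0 and 1. So the slopes of $\psi$ lie between the extreme slopes of $T$, which gives (d). ∎

*Proof of Theorem 1.* Suppose $(N,\varepsilon)$ is sustainable, with witnesses $z$ and $\ell$. Let $\psi=\psi_{z,\ell}$, and let $\phi$ satisfy $-\phi''=\nu$. The curvature of $\phi$ is at most $\kappa(z)/(2\ell)$, and its total change of slope is $\kappa(z)$. Hence

$$\phi(q)+\phi'(q)d-\phi(q+d)\le\kappa(z)H_\ell(d).$$

By Lemma 5(b), the function $C+\phi-\psi$ is concave. It follows that

$$D_\psi\le D_C+D_\phi\le D_C+\kappa(z)\,\mathbb EH_\ell(q'-q).$$

Since $\psi\le C+\varepsilon$, profitability gives condition 3 of Lemma 1 on $[z-\ell,z+\ell]$. Lemma 5(c) covers the other beliefs. Thus $v_n(z)\ge C(z)+\varepsilon/2$ for $n\le N$. Taking the supremum over sustainable $\varepsilon$ proves the theorem. ∎

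## 8 Proofs of Theorems 2, 3 and 4

### 8.1 Proof of Theorem 2

Suppose $\psi$ is concave and $-\psi''\ge\gamma$ on $[q-b,q+b]\subset(0,1)$. Integrating twice and using $\mathbb Eq'=q$ gives

$$D_\psi\ge\frac{\gamma b}2\,\mathbb EH_b(q'-q).\tag{4}$$

At the coarsest scale we need one potential that is curved everywhere away from the endpoints. We obtain it from a log-Laplace transform, as in the entropic barrier of Bubeck and Eldan (2015).

**Lemma 6.** There is a concave, 10-Lipschitz function $\psi_0$ such that $|\psi_0-C|\le\varepsilon\log(20/\varepsilon)$ on $[0,1]$ and

$$-\psi_0''(z)\ge\frac{\kappa(z)^2}{90\varepsilon}\qquad\text{for }z\in[\varepsilon/8,1-\varepsilon/8].$$

*Proof.* Define

$$Z(z)=\int_{-10}^{10}e^{-V_z(\xi)/\varepsilon}\,d\xi,\qquad\psi_0(z)=C(z)-\varepsilon\log Z(z).$$

The function $V_z$ is nonnegative and 1-Lipschitz, with a zero in $[-2,2]$. Hence $2\varepsilon/e\le Z\le20$, which bounds $|\psi_0-C|$.

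The sum $V_z(\xi)+C(z)$ is affine in $z$ with slope $\xi$. Differentiating gives $\psi_0'=\mathbb E\xi$ and $-\psi_0''=\operatorname{Var}(\xi)/\varepsilon$, where $\xi$ has density $e^{-V_z/\varepsilon}/Z$ on $[-10,10]$. Thus $\psi_0$ is concave and 10-Lipschitz.

For $z\in[\varepsilon/8,1-\varepsilon/8]$, Lemma 4(a) gives $A(z)\subseteq[-10,10]$. So $Z\ge\kappa(z)/e$, and the density is at most $e/\kappa(z)$. A density bounded by $f$ has variance at least $1/(12f^2)$. Since $12e^2<90$, the lemma follows. ∎

*Proof of Theorem 2.* For $r\in(0,1/8]$, define

$$B(r):=\{q\in(0,1):q\text{ is }(3\kappa(q),\,rw(q))\text{-profitable}\}.$$

We use two standard facts (Bochnak, Coste and Roy, 1998). Sets defined by first-order formulas from semialgebraic data are semialgebraic. The fibers of a semialgebraic family have a uniformly bounded number of connected components.

The function $u$ is semialgebraic on the set where it is finite. So is $C$, which is a supremum over two-point splittings. Consequently $\kappa$ and $\varepsilon^\star$ are semialgebraic, and the sets $B(r)$ form a semialgebraic family in $(N,\varepsilon,r)$. Let $N_0\ge1$ bound their numbers of components.

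Given $n$, put

$$L=\lceil\log_2(54n^2)\rceil,\quad M=2+N_0L,\quad N=N_n=\frac n{10^4M},\quad\varepsilon=2\varepsilon^\star(N)+\frac1n.$$

Theorem 1 and the convergence $v_n\to C$ imply that $\varepsilon^\star(N)\to0$. So for large $n$ we have $\varepsilon\le1$, and $(N,\varepsilon)$ is not sustainable.

By best responding in the more likely state, the learner can ensure

$$\min_jg(q,x,j)\le C(q)+4\min(q,1-q).\tag{5}$$

In particular, $B(r)\subseteq[\varepsilon/4,1-\varepsilon/4]$.

**Claim 1.** If $U$ is a component of $B(r)$ and $z\in U$, then $U\subseteq(z-3rw(z),\,z+3rw(z))$.

*Proof.* We first show that $B(r)$ contains no interval of the form $[z'-rw(z'),z'+rw(z')]$. For $q$ in such an interval, Lemma 4(b) gives

$$3\kappa(q)H_{rw(q)}\ge3\cdot\tfrac23\cdot\tfrac23\,\kappa(z')H_{rw(z')}\ge\kappa(z')H_{rw(z')}.$$

Every point of the interval would then be $(\kappa(z'),rw(z'))$-profitable, and $(N,\varepsilon)$ would be sustainable.

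Now suppose $U$ contains $z+3rw(z)$, and let $z'=z+\frac32rw(z)$. Lemma 4(b) gives $w(z')\le\frac32w(z)$. So $U$ contains the forbidden interval around $z'$. The other side is symmetric. ∎

Let $r_i=2^{-i}$ for $3\le i\le L$. For each component $U$ of each $B(r_i)$, choose a point $z_U\in U$ and form the function $\psi_{z_U,\,4r_iw(z_U)}$ from Lemma 5. Add $\psi_0$ and $C$ to this list. Pad it with copies of $C$ until it has $M$ members, and let $\Psi$ be their average.

The function $\Psi$ is concave. It is 10-Lipschitz by Lemmas 4(a), 5(d) and 6. Since $\varepsilon\ge1/n$,

$$|\Psi-C|\le\varepsilon+\frac{\varepsilon\log(20n)}M\le2\varepsilon.\tag{6}$$

**Claim 2.** For every $q\notin B(r_L)$ and every $x$, some $j$ satisfies $g(q,x,j)\le C(q)+\varepsilon+nD_\Psi$.

*Proof.* By (5), we may assume $q\in[\varepsilon/4,1-\varepsilon/4]$. Let $i\ge3$ be the smallest index with $q\notin B(r_i)$. Then some $j$ satisfies

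$$g(q,x,j)<C(q)+\varepsilon+N\big(D_C+3\kappa(q)\,\mathbb EH_{r_iw(q)}(q'-q)\big).\tag{7}$$

We find a member $\psi$ of the list that pays for the last term.

If $i=3$, take $\psi=\psi_0$. The interval of radius $w(q)/2$ around $q$ lies in $[\varepsilon/8,1-\varepsilon/8]$. On it, Lemmas 4(b) and 6 give $-\psi_0''\ge\frac49\kappa(q)^2/(90\varepsilon)$. By (4),

$$D_\psi\ge\frac{\kappa(q)}{810}\,\mathbb EH_{w(q)/2}(q'-q)\ge\frac{\kappa(q)}{3240}\,\mathbb EH_{r_3w(q)}(q'-q).$$

If $i>3$, then $q$ belongs to a component $U$ of $B(r)$, where $r=2r_i$. Take the function $\psi$ formed for $U$, and write $z=z_U$. By Claim 1 and Lemma 5(b), we have $-\psi''\ge\kappa(z)/(8rw(z))$ within distance $rw(z)$ of $q$. Lemma 4(b) gives $\kappa(z)\ge\kappa(q)/5$, and hence $rw(z)\le10r_iw(q)$. By (4),

$$D_\psi\ge\frac{\kappa(z)}{16}\,\mathbb EH_{rw(z)}(q'-q)\ge\frac{\kappa(q)}{800}\,\mathbb EH_{r_iw(q)}(q'-q).$$

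In both cases, the term multiplied by $N$ in (7) is at most $10^4(D_C+D_\psi)\le10^4MD_\Psi$. Since $10^4MN=n$, the claim follows. ∎

It remains to treat $q\in B(r_L)$. By Claim 1 and $w\le1/4$, there is a belief $\tilde q\notin B(r_L)$ with $|\tilde q-q|\le r_L$. We transfer Claim 2 from $\tilde q$ to $q$.

For fixed $x$ and $j$,

$$\mathbb E\Psi(q')=\min_{(f_\sigma)}\sum_\sigma\big[(1-q)s^0(\sigma)f_\sigma(0)+qs^1(\sigma)f_\sigma(1)\big],$$

where each $f_\sigma$ ranges over the supporting lines of $\Psi$ with slope in $[-10,10]$. The values $f_\sigma(0)$ and $f_\sigma(1)$ are within 20 of $\Psi(0)$. So this expression is 40-Lipschitz in $q$, and $g-C-nD_\Psi$ is $(4+50n)$-Lipschitz.

We have $(4+50n)r_L\le1/n\le\varepsilon$. Hence, for all $q$ and $x$, some $j$ satisfies

$$g(q,x,j)\le C(q)+2\varepsilon+D_{n\Psi}.$$

Apply Lemma 2 with $m=n$ and $\Phi=n\Psi$. By (6), $\operatorname{osc}(n\Psi-nC)\le4n\varepsilon$. For $n\le t\le2n$ we obtain

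$$R_t\le R_n+6n\varepsilon=R_n+6+12n\,\varepsilon^\star(N_n).\qquad∎$$

### 8.2 Proof of Theorem 4

Proposition 1 gives the lower bounds. For the upper bounds, let $K=|\mathcal K|$, $n\ge2K$ and $\eta=1/n$. Fix $p$ and $x$. Let $S=\{k:p_k\ge\eta\}$, and let $\tilde p$ be $p$ conditioned on $S$. Then $\|p-\tilde p\|_1\le2K\eta$. Put

$$\delta=\max_{j}\max_{k\in S}\|s^k-\bar s\|_1.$$

We claim that, for a constant $c_3$ depending only on the game,

$$\min_jg(p,x,j)\le C(p)+c_3\delta+4K\eta.\tag{8}$$

The strategies that are non-revealing at $\tilde p$ form a polytope that depends only on $S$. The strategy $x$ violates its defining equations by at most $2\delta$.

If the polytope is nonempty, the error bound of Hoffman (1952) places $x$ within $O(\delta)$ of it. Hence $\min_jg(\tilde p,x,j)\le u(\tilde p)+c_3\delta$, and (8) follows by Lipschitz continuity of $g$ and $C$. If the polytope is empty, compactness bounds $\delta$ away from zero, and (8) holds once $c_3$ is large enough. There are finitely many sets $S$, so one constant suffices.

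Now apply Lemma 2 with $m=0$ and $\Phi=\lambda F_\eta$, whose oscillation is at most $\lambda K\log(1+n)$. If $\lambda\delta^2\ge16$, the action attaining $\delta$ has $D_\Phi\ge2\ge g-C$ by Lemma 3(a). Otherwise we use (8). This gives

$$R_n\le\lambda K\log(1+n)+\frac{4c_3n}{\sqrt\lambda}+4K.$$

Taking $\lambda=(n/\log n)^{2/3}$ proves the first bound.

With passive signals, every action has $D_\Phi\ge\lambda\delta^2/8$. Since $c_3\delta\le\lambda\delta^2/8+2c_3^2/\lambda$, we get

$$R_n\le\lambda K\log(1+n)+\frac{2c_3^2n}\lambda+4K.$$

Taking $\lambda=\sqrt{n/\log n}$ proves the second bound. ∎

### 8.3 Proof of Theorem 3

The function $\varepsilon^\star$ is semialgebraic and tends to zero. By its Puiseux expansion at infinity, it is either eventually zero or asymptotic to $cN^{-\alpha}$, with $c>0$ and $\alpha>0$ rational.

Suppose it is eventually zero or $\alpha\ge1$. Then Theorem 2 shows that each doubling of the horizon adds $O(\log n)$ to the regret. Hence $R_n=O(\log^2n)$.

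Otherwise, put $\rho=1-\alpha>0$. Theorem 1 gives $R_n=\Omega(n^\rho)$. By Theorem 2, each doubling adds $O(n^\rho(\log n)^{1-\rho})$, and summing over doublings proves (2). Theorem 4 forces $\rho\le2/3$ in general and $\rho\le1/2$ under perfect monitoring.

It remains to realize each exponent.

- For rational $\rho\in(0,2/3)$, use the costly game of Proposition 2 with $a/m=(2-3\rho)/(2-2\rho)$.
- For rational $\rho\in(0,1/2)$ under perfect monitoring, use $a/m=(1-2\rho)/(2-2\rho)$. Doubling $a$ and $m$ if necessary ensures $m\ge2a+2$.
- The zero game has exponent 0, and the first game of Proposition 1 has exponent $2/3$. Zamir (1972) gives a two-state game with perfect monitoring and $R_n=\Theta(\sqrt n)$. ∎
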